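# Worst-Case Voltage Peaks in Multi-Terminal HVDC Systems with a Single Voltage Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed averaging control lets the converters of a multi-terminal HVDC (MTDC) system share the load while one of them restores the voltage. We determine the order of its worst transient voltage deviation. The grid is linear and resistive, with $n$ identical converters, line resistances bounded above, and communication weights equal to the line conductances. The gains are fixed, and the regulator gain is at most one. After any load step, the peak deviation is then $O(n^{3/8})$ times the sum of the stationary deviation and the mean droop offset. This order is attained on trees with identical lines and a suitably placed regulator, when all converters receive the same step. Under droop control the same factor is at most 2. For the uniform step on subgraphs of the square and cubic lattices, the worst-case exponents are $1/4$ and $1/3$.

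## 1. Introduction

The converters of an MTDC system must share changes in load and keep the DC voltages near their nominal value. Voltage limits apply at every instant, so a controller has to be judged by its transients as well as by its equilibrium.

Voltage droop control needs no communication, but it leaves stationary errors. Andreasson et al. (2014) therefore proposed a distributed controller in which one converter, the *regulator*, integrates its own voltage error, while all converters average their currents with their neighbors. They established current sharing and bounded the stationary voltage errors. Andreasson et al. (2017a) allowed an arbitrary regulator gain and added controllers without a distinguished converter. Tucci et al. (2016) proved convergence of a related scheme for DC microgrids.

The closest work on transients is Andreasson et al. (2017b). It shows that a per-converter $\mathcal H_2$ norm can grow with the network under slack bus control, but stays bounded under droop control and under a controller with an integrator at every converter. That analysis, like the lattice scaling laws of Bamieh et al. (2012), concerns mean-square errors. To our knowledge, the size of the largest voltage deviation under the single-regulator controller has not been determined.

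In this paper we show that the stationary guarantee of Andreasson et al. (2014) has no transient counterpart that is independent of the network size. We consider identical converters, matched communication and bounded line resistances, so the closed loop is stable for all gains. Suppose that every converter receives the same load step. The stationary voltage deviation is then zero, and neither the regulator's deviation nor the root-mean-square deviation ever exceeds the droop offset. Nevertheless, for fixed gains, another converter can deviate by order $n^{3/8}$ times that offset. We prove that this order is the worst possible over grids and regulator positions, and we determine how it falls as the regulator gain is lowered.

The slow dynamics involve the square of the graph Laplacian. Such fourth-order diffusions are known to lack a maximum principle; see Gregorio and Mugnolo (2020) for graphs. Our upper bounds use a discrete form of the one-dimensional interpolation inequality behind the fourth-order smoothing estimates of Davies (1995). Our contribution is to quantify the amplification caused by feedback at one vertex, and to construct grids that attain it.

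Section 2 fixes the notation, and Section 3 gives the model and the objective. Section 4 treats droop control and then the distributed controller. Section 5 studies lattice grids, and Section 6 concludes.

## 2. Notation

Graphs are finite, undirected and connected. We write $L$ for a weighted Laplacian, $L^+$ for its pseudoinverse, $e_i$ for the $i$th unit vector and $\mathbf 1$ for the vector of ones. The matrix $e^{-tL}$ is symmetric and stochastic for $t\ge0$. A scalar added to a matrix stands for a multiple of the identity.

The mean of the entries of $x$ is $\bar x$, and the Laplace transform of $x(t)$ is $\tilde x(s)$. We use $\|\cdot\|_p$ for the $p$-norm and its induced norm. We write $x\lesssim y$ if $x\le Ky$ for a constant $K$, and $x\asymp y$ if also $y\lesssim x$. The parameters on which $K$ may depend are stated in each case.

## 3. Model and problem setup

Consider $n\ge2$ converters connected by resistive lines. The model and the controller of Andreasson et al. (2014) are

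$$C_i\dot V_i=-\sum_{j\in\mathcal N_i}\frac{V_i-V_j}{R_{ij}}+I_i^{\rm inj}+u_i, \tag{1}$$

$$\begin{aligned}u_i&=K_i^P(\hat V_i-V_i),\\ \dot{\hat V}_i&=K_i^V(V^{\rm nom}-V_i)-\gamma\sum_{j\in\mathcal N_i}c_{ij}\big((\hat V_i-V_i)-(\hat V_j-V_j)\big).\end{aligned} \tag{2}$$

Here $\mathcal N_i$ is the set of neighbors of $i$, and $\gamma>0$. Converter 1 is the regulator: $K_1^V=\kappa>0$, and $K_i^V=0$ for $i\ne1$. The original paper takes $\kappa=1$. The following is assumed throughout.

**Assumption 1.** The converters are identical, with $C_i=c>0$ and $K_i^P=k>0$. The communication graph is the grid, with $c_{ij}=1/R_{ij}$. Every line satisfies $R_{ij}\le1$.

The last condition says that an upper bound on the resistances is taken as the unit. Let $L$ be the Laplacian with weights $1/R_{ij}$, and define

$$b=1+\gamma c,\qquad \beta=k\kappa/\gamma .$$

The system rests at an equilibrium until $t=0$, when $I^{\rm inj}$ changes by a constant vector $d\ne0$. Let $v$ and $u$ now denote the deviations of the voltages and the controlled currents from that equilibrium. Then

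$$u=c\dot v+Lv-d,\qquad \dot u=-k\dot v-k\kappa v_1e_1-\gamma Lu .$$

Eliminating $u$ gives

$$c\ddot v+B\dot v+Sv=\gamma Ld,\qquad v(0)=0,\quad c\dot v(0)=d, \tag{3}$$

where $B=k+bL$ and $S=\gamma L^2+k\kappa e_1e_1^T$. Both matrices are symmetric and positive definite, so (3) is asymptotically stable. Its limit $v^\infty$ is determined by $Lv^\infty=d-\bar d\mathbf 1$ and $v_1^\infty=0$.

To solve (3), put

$$q_s(\lambda)=cs^2+ks+bs\lambda+\gamma\lambda^2=(s+\gamma\lambda)(cs+\lambda)+ks .$$

The transformed equation is $(q_s(L)+k\kappa e_1e_1^T)\,s\tilde v=(s+\gamma L)d$. Hence

$$s\tilde v(s)=y-\frac{k\kappa\,y_1}{1+k\kappa g_1}\,g,\qquad y=q_s(L)^{-1}(s+\gamma L)d,\quad g=q_s(L)^{-1}e_1. \tag{4}$$

Two contributions to the voltage deviation are to be expected. One is $v^\infty$, which carries the new line currents. The other is the mean offset $\bar d/k$ that the proportional loop alone would leave. We therefore define the *peak factor*

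$$P(d)=\frac{\sup_{t\ge0}\|v(t)\|_\infty}{\Delta},\qquad \Delta=\|v^\infty\|_\infty+\frac{|\bar d|}{k}.$$

**Objective 1.** The peak factor should be bounded by a constant that does not depend on the grid or on $n$.

The *uniform step* is $d=k\mathbf 1$. For this step $v^\infty=0$ and $\Delta=1$, and we write $P_0$ for its peak factor.

## 4. Voltage peaks under MTDC control

### 4.1 Voltage droop control

Droop control serves as a benchmark. With $v^\infty$ and $\Delta$ defined as above, it meets Objective 1.

**Theorem 1.** *Consider (1) with $u_i=k(V^{\rm nom}-V_i)$. Then $P(d)\le2$ for every $d$, and $P_0=1$.*

*Proof.* The vector $x=v-v^\infty$ satisfies $c\dot x=-(L+k)x-kv^\infty+\bar d\mathbf 1$. Since $e^{-tL}$ is stochastic,

$$\|x(t)\|_\infty\le e^{-kt/c}\|v^\infty\|_\infty+(1-e^{-kt/c})\Delta\le\Delta .$$

Thus $\|v(t)\|_\infty\le2\Delta$. For the uniform step, $v(t)=\psi(t)\mathbf 1$ with $\psi(t)=1-e^{-kt/c}$. ∎

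### 4.2 Distributed averaging control

We now return to the controller (2). We first bound its response to the uniform step, then show that the bound is attained, and finally treat arbitrary steps.

**Theorem 2.** *Consider (1)–(2) with the uniform step. For all $t\ge0$,*

$$\|v(t)\|_2^2\le n,\qquad v_1(t)^2+\beta^{-1}\|Lv(t)\|_2^2\le1. \tag{5}$$

*Furthermore,*

$$P_0\le\sqrt{1+2(\beta n^3)^{1/4}} .$$

*Proof.* The right-hand side of (3) vanishes. Define

$$W=\|c\dot v+kv\|_2^2+kb\,v^TLv+c\,v^TSv .$$

Then $\dot W=-2cb\,\dot v^TL\dot v-2k\,v^TSv\le0$ and $W(0)=k^2n$. Hence $\|c\dot v+kv\|_2\le k\sqrt n$. Since $v(0)=0$, variation of constants gives $\|v\|_2\le\sqrt n$.

Next let $x=v-\psi\mathbf 1$, with $\psi$ as in Theorem 1. Then $c\ddot x+B\dot x+Sv=0$ and $\dot x(0)=0$. The function $U=c\|\dot x\|_2^2+v^TSv$ satisfies $U(0)=0$ and

$$\dot U=-2\dot x^TB\dot x+2k\kappa\dot\psi\,v_1\le2\dot\psi\sqrt{k\kappa U}.$$

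It follows that $U\le k\kappa\psi^2\le k\kappa$, which proves (5).

For any real vector $f$, sum over the edges $(l,m)$ of a simple path from $j$ to $i$. Since all conductances are at least one, the Cauchy–Schwarz inequality gives

$$f_i^2-f_j^2\le\sum|f_l-f_m|\,|f_l+f_m|\le2(f^TLf)^{1/2}\|f\|_2\le2\|f\|_2^{3/2}\|Lf\|_2^{1/2}. \tag{6}$$

Taking $f=v(t)$ and $j=1$, and using (5), completes the proof. ∎

The next theorem is our main result. It shows that the distributed controller does not meet Objective 1 for any fixed gains.

**Theorem 3.** *There are absolute constants $\alpha_0,A_0>0$ with the following property. Let $\beta'=\min\{\beta,1\}$, and suppose that*

$$\beta'n^3\ge A_0,\qquad k\sqrt{n/\beta'}\ge A_0b. \tag{7}$$

*Then there is a tree with at most $n$ converters, unit resistances and maximum degree at most four, and a position of the regulator, for which (1)–(2) satisfies*

$$P_0\ge\alpha_0(\beta'n^3)^{1/8}.$$

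**Remark 1.** For fixed $c,k,\gamma,\kappa$, condition (7) holds for all large $n$. The worst value of $P_0$ over grids with at most $n$ converters is thus $\Theta(n^{3/8})$. By (5), this growth shows neither in the regulator's voltage nor in the root-mean-square voltage.

**Remark 2.** Fix $c,k,\gamma$, and let $\kappa$ depend on $n$ but not on the grid. By Theorems 2 and 3, the worst value of $P_0$ stays bounded if and only if $\kappa=O(n^{-3})$. Such a regulator is slow on every grid. Averaging (3) and using $|v_1|\le1$ gives $c\dot{\bar v}+k\bar v\ge k(1-\kappa t/n)$, so $\bar v(t)\ge\psi(t)-\kappa t/n$. Restoring the voltage then takes time at least of order $n^4$.

The construction consists of a large core and one long chain of converters, which we call the *spur*. To move the voltage of the core, the regulator must offset its own current for a long time. The averaging passes a part $\eta$ of this offset to each of the $\ell$ converters on the spur. Their combined current, of order $\eta\ell$, flows through a resistance of order $\ell$. If $\eta$ is too large, the regulator senses this current and backs off. The lemma below balances the two effects.

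**Lemma 1.** *For every $A\ge1$ there are $\varepsilon,\alpha>0$, depending only on $A$, such that the following holds. Let the core $H$ be a graph with $N$ vertices, unit resistances and Laplacian $L_H$. Let it contain the regulator and a vertex $a$, possibly equal to the regulator. Form the grid by attaching to $a$ a path of $\ell$ new vertices with unit resistances. Put $\phi=L_H^+e_1$ and $\eta=\ell^{3/2}N^{-1/2}$. If*

$$\|\phi\|_2^2\le A\ell^4/N,\qquad \eta/A\le\phi_a\le A\eta,\qquad \beta\ell^4\ge N, \tag{8}$$

$$\max\Big\{\frac1\ell,\ \frac{\ell}{N},\ \frac{(L_H^+)_{aa}}{\ell},\ \frac{b}{k\ell^2}\Big\}\le\varepsilon, \tag{9}$$

*then $P_0\ge\alpha\sqrt{N/\ell}$.*

*Proof.* Constants depend only on $A$, and $o(\cdot)$ refers to $\varepsilon\to0$.

*Step 1: reduction to a resolvent.* Choose $s>0$ with $cs^2+ks=\gamma\ell^{-4}$. Then $s\le\gamma/(k\ell^4)$. By (9) and $4\gamma c\le b^2$, we have $bs/\gamma\le\varepsilon\ell^{-2}$ and $cs/k\le\varepsilon^2\le1$. For real $\lambda$ we can therefore write $q_s(\lambda)=\gamma|\lambda+\mu|^2$, where

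$$|\mu|=\ell^{-2},\qquad \operatorname{Re}\mu=\frac{bs}{2\gamma}>0,\qquad \ell^2\mu=\mathrm i+o(1).$$

Let $h=(L+\mu)^{-1}e_1$. Then $\gamma g_1=\|h\|_2^2$ and $\gamma g=-\operatorname{Im}h/\operatorname{Im}\mu$. For the uniform step, $y=k\mathbf 1/(cs+k)$, so (4) becomes

$$\Big(1+\frac{cs}{k}\Big)s\tilde v_i(s)=1+\frac{\beta\operatorname{Im}h_i}{(1+\beta\|h\|_2^2)\operatorname{Im}\mu}.$$

Since $s$ is real and positive, $|s\tilde v_i(s)|\le P_0$. Hence

$$2P_0+1\ge\frac{\beta\ell^2\max_i|\operatorname{Im}h_i|}{1+\beta\|h\|_2^2}. \tag{10}$$

*Step 2: the spur.* Let $h^{(j)}$ be the value of $h$ at distance $j$ from $a$ along the spur, so $h^{(0)}=h_a$. Choose $\theta$ with $2\cosh\theta=2+\mu$ and $\ell\theta=e^{\mathrm i\pi/4}+o(1)$. Solving the spur rows of $(L+\mu)h=e_1$ from the tip gives

$$h^{(j)}=h^{(\ell)}\,\frac{\cosh((\ell+\frac12-j)\theta)}{\cosh(\theta/2)},\qquad 0\le j\le\ell .$$

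Thus $h_a=(\cosh e^{\mathrm i\pi/4}+o(1))\,h^{(\ell)}$. The number $\cosh e^{\mathrm i\pi/4}$ has imaginary part $\sinh(2^{-1/2})\sin(2^{-1/2})>0$. So $h_a$ and $h^{(\ell)}$ have comparable moduli and cannot both be nearly real. We obtain

$$\max_i|\operatorname{Im}h_i|\gtrsim|h_a|,\qquad |h^{(j)}|\lesssim|h_a|. \tag{11}$$

Summing the spur rows shows that $J=h^{(0)}-h^{(1)}$ equals $\mu\sum_{j\ge1}h^{(j)}$. Hence $|J|\lesssim|h_a|/\ell$.

*Step 3: the core.* The restriction of $h$ to $H$ is $Z(e_1-Je_a)$, where $Z=(L_H+\mu)^{-1}$. For $\lambda\ge0$ we have $|\lambda+\mu|^2\ge\max\{\lambda^2,\lambda|\mu|\}$. Expand in the eigenvectors of $L_H$, separating the zero eigenvalue. By (8) and (9),

$$\begin{aligned}\|Ze_1\|_2^2&\le\ell^4/N+\|\phi\|_2^2\lesssim\ell^4/N,\\ |Z_{aa}|&\le\ell^2/N+(L_H^+)_{aa}=o(\ell),\\ \|Ze_a\|_2^2&\le\ell^4/N+\ell^2(L_H^+)_{aa}=o(\ell^3).\end{aligned}$$

From $e_1=L_H\phi+\mathbf 1/N$ we get $Ze_1=\phi-\mu Z\phi+\mathbf 1/(N\mu)$. As $Z$ is symmetric,

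$$|Z_{a1}-\phi_a|\le\ell^{-2}\|Ze_a\|_2\|\phi\|_2+\ell^2/N=o(\eta).$$

Now $h_a=Z_{a1}-JZ_{aa}=Z_{a1}+o(|h_a|)$, so $|h_a|\asymp\eta$. Moreover,

$$\|h\|_2^2\lesssim\|Ze_1\|_2^2+|J|^2\|Ze_a\|_2^2+\ell|h_a|^2\lesssim\ell^4/N .$$

Inserting these estimates and (11) in (10), and using $\beta\ell^4\ge N$, yields

$$2P_0+1\gtrsim\frac{\beta\ell^4/N}{1+\beta\ell^4/N}\sqrt{\frac N\ell}\ge\frac12\sqrt{\frac N\ell}.$$

Since $N/\ell\ge1/\varepsilon$, the claim follows for small $\varepsilon$. ∎

Some of our cores place the regulator at the end of a short *stem*.

**Lemma 2.** *Let $F$ be a graph with $M$ vertices and unit resistances, let $o$ be a vertex of $F$, and put $\chi=L_F^+e_o$. Form $H$ by attaching to $o$ a path of $r$ new vertices with unit resistances, where $1\le r\le M$. Place the regulator at its far end. Then $\phi=L_H^+e_1$ satisfies*

$$\tfrac14(r+\chi_o)\le\phi_1\le r+\chi_o,\qquad \|\phi\|_2^2\le\|\chi\|_2^2+r(r+\chi_o)^2 .$$

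*Proof.* Let $N=M+r$. Define $f=(M/N)\chi$ on $F$, and let $f$ increase by $(M+j-1)/N\in[\frac12,1]$ across the $j$th edge of the stem. Then $L_Hf=e_1-\mathbf 1/N$, so $\phi=f-\bar f\mathbf 1$ and $\|\phi\|_2\le\|f\|_2$.

Since $\chi_o\ge0$, the stem values of $f$ lie in $[0,f_1]$, and $\frac12(r+\chi_o)\le f_1\le r+\chi_o$. The values on $F$ sum to zero, so $0\le\bar f\le f_1/2$. Both claims follow. ∎

*Proof of Theorem 3.* Constants are absolute, and $o(\cdot)$ refers to $A_0\to\infty$, which forces $n\to\infty$. Set

$$\ell=\lceil(n/\beta')^{1/4}\rceil,\qquad \eta_0=\ell^{3/2}n^{-1/2}.$$

Then $\ell^4\ge n$ and $\beta\ell^4\ge n$. By (7), $\ell=o(n)$ and $b/(k\ell^2)=o(1)$. In particular, $n^{-1/8}\le\eta_0=o(\ell)$.

Let $F$ be the largest complete binary tree with at most $n/2$ vertices. It has root $o$, depth $m$ and $M=2^{m+1}-1\asymp n$ vertices. The potential $\chi=L_F^+e_o$ depends only on the depth. From depth $j-1$ to depth $j$ it drops by

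$$(2^{m-j+1}-1)/M\in[2^{-j-1},2^{-j}].$$

Shift $\chi$ so that it vanishes at the leaves. The shifted potential lies in $[2^{-j-2},2^{-j}]$ at depth $j<m$, and its mean is at most $m/M$. Subtracting this mean recovers $\chi$. Hence

$$\|\chi\|_2^2\le2,\qquad 2^{-j-2}-m/M\le\chi_i\le2^{-j}\quad\text{for $i$ at depth } j<m. \tag{12}$$

*Case $\eta_0<1$.* Take $H=F$, with the regulator at the root. Choose $a$ at depth $\lfloor\log_2(1/\eta_0)\rfloor\le\frac18\log_2n<m$. Since $m/M=o(n^{-1/8})$, (12) gives $\phi_a\asymp\eta_0$ and $\|\phi\|_2^2\le2\ell^4/n$. In the potential $L_H^+e_a$, which has mean zero, no edge carries more than unit current. So $(L_H^+)_{aa}$ is at most the diameter $2m$, which is $o(\ell)$.

*Case $\eta_0\ge1$.* Form $H$ as in Lemma 2 with $r=\lceil\eta_0\rceil$, and take $a=1$. Then $\phi_a=(L_H^+)_{aa}\asymp\eta_0=o(\ell)$, and $\|\phi\|_2^2\lesssim\eta_0^3\le\eta_0^2\ell=\ell^4/n$.

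In both cases $N\asymp n$ and $\eta\asymp\eta_0$, so (8) holds with an absolute $A$. For large $A_0$, (9) holds too. The resulting grid is a tree with at most $n$ vertices and degree at most four. Lemma 1 gives $P_0\gtrsim\sqrt{n/\ell}\asymp(\beta'n^3)^{1/8}$. ∎

It remains to show that no other load step gives a larger power of $n$.

**Theorem 4.** *Consider (1)–(2) with $0<\kappa\le1$. For every grid, regulator position and load step,*

$$P(d)\lesssim n^{3/8},$$

*with a constant depending only on $c,k,\gamma$.*

The proof uses a theorem of Stein (1970, Chapter III): a symmetric Markov semigroup satisfies $\|e^{-\zeta L}\|_p\le1$ for $2\le p<\infty$ and $|\arg\zeta|<\pi/p$. Liskevich and Perelmuter (1995) give a larger sector, which we do not need.

*Proof.* Constants depend only on $c,k,\gamma$. We bound $s\tilde v(s)$ on the sector

$$\Sigma=\{s\ne0:|\arg s|\le\pi/2+\delta\},$$

where $\delta\in(0,\pi/6]$ is chosen in Step 2. For $s\in\Sigma$, define

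$$\tau=(c|s|^2+k|s|)^{1/2},\qquad z^i=\tau(\tau+L)^{-1}e_i,\qquad \rho_i=\|z^i\|_2^2,\qquad X=\kappa\rho_1/\tau^2 .$$

Each $z^i=\tau\int_0^\infty e^{-\tau t}e^{-tL}e_i\,dt$ is a probability vector, so $1/n\le\rho_i\le1$.

*Step 1: a bound on $\rho_i$.* The vector $f=\tau(\tau+L)^{-1}z^i$ satisfies $f_i=\rho_i$, $\|f\|_2\le\sqrt{\rho_i}$ and $\|Lf\|_2\le\tau\sqrt{\rho_i}$. Apply (6) with $j$ minimizing $|f_j|$, so that $f_j^2\le\rho_i/n$. This gives

$$\rho_i\le1/n+2\sqrt\tau. \tag{13}$$

*Step 2: the regulator term.* Let $\lambda\ge0$. Since $b^2\ge4\gamma c$, we have $q_s(\lambda)=c(s+r_1)(s+r_2)$ with $r_1,r_2\ge0$. For $|\arg s|\le2\pi/3$ we have $|s+r_j|\ge(|s|+r_j)/2$. Together with $|s|\lesssim\tau$, this gives

$$|q_s(\lambda)|\asymp q_{|s|}(\lambda)\asymp(\tau+\lambda)^2. \tag{14}$$

The spectral theorem and the Cauchy–Schwarz inequality now yield $|g_i|\lesssim\tau^{-2}\sqrt{\rho_i\rho_1}$.

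We claim that $|1+k\kappa g_1|\gtrsim1+X$. As $\kappa\le1$, there is $\sigma_0$ such that $k\kappa|g_1|\le\frac12$ and $X\le1$ whenever $|s|\ge\sigma_0$. This proves the claim for such $s$.

For $|s|\le\sigma_0$ we may assume $\operatorname{Im}s\ge0$. Choose $\delta$ so small that $\operatorname{Re}(cs+k)\ge k/2$ on this part of $\Sigma$, and that

$$\omega=\pi/2+\delta+\arctan(2c\sigma_0/k)<\pi .$$

The terms $s(cs+k)$, $bs\lambda$ and $\gamma\lambda^2$ of $q_s(\lambda)$ lie in the convex sector of arguments $[0,\omega]$. Hence $1$ and all the numbers $1/q_s(\lambda)$ have arguments in $[-\omega,0]$. A sum of such numbers has modulus at least $\cos(\omega/2)$ times the sum of their moduli. The claim now follows from (14) and the spectral expansion of $g_1$.

By (4), $\tilde v$ therefore has no poles in $\Sigma$, and

$$|s\tilde v_i(s)|\lesssim|y_i|+\frac{X}{1+X}\sqrt{\frac{\rho_i}{\rho_1}}\;|y_1|. \tag{15}$$

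*Step 3: the response without the regulator.* We show that

$$|y_i|\lesssim(n\rho_i)^{3/8}\Delta. \tag{16}$$

Since $d=Lv^\infty+\bar d\mathbf 1$,

$$y_i=v_i^\infty+\frac{\bar d}{cs+k}-(z^i)^TTv^\infty,\qquad T=\frac{s}{\tau}(\tau+L)(cs+k+\gamma cL)\,q_s(L)^{-1}.$$

The first two terms are $O(\Delta)$, and $n\rho_i\ge1$. By Hölder's inequality,

$$\|z^i\|_{8/5}\le\|z^i\|_1^{1/4}\|z^i\|_2^{3/4}=\rho_i^{3/8},\qquad \|v^\infty\|_{8/3}\le n^{3/8}\Delta .$$

It thus suffices to prove $\|T\|_{8/3}\lesssim1$.

Write $q_s(\lambda)=\gamma(\lambda+\mu_1)(\lambda+\mu_2)$. Since $|\mu_1\mu_2|\asymp\tau^2$ and $|\mu_1+\mu_2|\lesssim\tau$, we have $|\mu_j|\asymp\tau$. Suppose that $\lambda\neq0$ and $|\arg\lambda|<\pi/6$. The argument of $(s+\gamma\lambda)(cs+\lambda)/s$ lies between $2\arg\lambda-\arg s$ and $\arg s$, and so in $(-\pi,\pi)$. This number is therefore not $-k$, which means $q_s(\lambda)\ne0$. Consequently $|\arg\mu_j|\le5\pi/6$.

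Put $\zeta=\exp(-\frac{5\mathrm i}{12}\arg\mu_j)$. Then $|\arg\zeta|<3\pi/8$ and $|\arg(\zeta\mu_j)|\le35\pi/72<\pi/2$. Stein's theorem, applied in

$$(\mu_j+L)^{-1}=\zeta\int_0^\infty e^{-t\zeta\mu_j}e^{-t\zeta L}\,dt,$$

gives $\|(\mu_j+L)^{-1}\|_{8/3}\lesssim1/\tau$. It follows that $\|L(\mu_j+L)^{-1}\|_{8/3}\lesssim1$. Finally,

$$\gamma T=(\tau+L)(\mu_1+L)^{-1}\cdot\Big(\frac{s(cs+k)}{\tau}+\frac{\gamma cs}{\tau}L\Big)(\mu_2+L)^{-1}.$$

Both factors are bounded, because $|s(cs+k)|\le\tau^2$ and $|s|\lesssim\tau$. This proves (16).

*Step 4: conclusion.* By (13), $\sqrt{\rho_i}\lesssim n^{-1/2}+\tau^{1/4}$. Also $X/(1+X)\le\min\{1,X^{1/8}\}$. Inserting (16) in (15) gives

$$\frac{|s\tilde v_i(s)|}{\Delta}\lesssim n^{3/8}+(n\rho_1)^{-1/8}+X^{1/8}\tau^{1/4}\rho_1^{-1/8}n^{3/8}\le n^{3/8}+1+\kappa^{1/8}n^{3/8}.$$

The function $\tilde v$ is rational and strictly proper. We may thus invert it along the arc $|s|=1/t$ in $\Sigma$, continued by the two boundary rays of $\Sigma$. On this contour, $\int|e^{st}|\,|ds|/|s|$ is finite and independent of $t$. Hence

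$$\sup_{t\ge0}\|v(t)\|_\infty\lesssim\sup_{s\in\Sigma}\|s\tilde v(s)\|_\infty, \tag{17}$$

and the theorem follows. ∎

## 5. Examples on lattices

The trees of Theorem 3 branch exponentially, which geography may not permit. This section shows that polynomial growth persists on lattices. In the plane, a square mesh with a single radial chain of converters is enough.

**Theorem 5.** *Fix $c,k,\gamma$, $0<\kappa\le1$ and $D\in\{2,3\}$. Let $P^{(D)}(n)$ be the largest value of $P_0$ over all connected subgraphs of $\mathbb Z^D$ with at most $n$ vertices and unit resistances, and over all regulator positions. For large $n$,*

$$n^{\frac{D-1}{2D}}\lesssim P^{(D)}(n)\lesssim n^{\frac{D-1}{2D}}\sqrt{\log n},$$

*with constants depending only on the fixed parameters.*

**Remark 3.** For the uniform step, $|y_i|\le2$ on $\Sigma$. So for any grid and $\kappa\le1$, (15) and (17) give

$$P_0\lesssim\sup_{\tau>0}\max_i\sqrt{\rho_i/\rho_1}. \tag{18}$$

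On a vertex-transitive grid all $\rho_i$ coincide, and $P_0$ is bounded independently of $n$. Tests on uniform rings and tori therefore cannot reveal the growth of $P_0$.

*Proof of Theorem 5.* For the lower bound, let $F$ be the mesh $\{1,\dots,m\}^D$ with $m=\lfloor(n/2)^{1/D}\rfloor$, and let $o$ be a corner. The eigenvalues of $L_F$ are

$$\sum_{j=1}^D4\sin^2\frac{\pi\xi_j}{2m}\ge\frac{4\|\xi\|_2^2}{m^2},\qquad \xi\in\{0,\dots,m-1\}^D .$$

The normalized eigenvectors are products of cosines, with squared entries at most $(2/m)^D$. Hence $\chi=L_F^+e_o$ satisfies

$$\|\chi\|_2^2\lesssim m^{4-D}\sum_{\xi\ne0}\|\xi\|_2^{-4}\lesssim m^{4-D},\qquad \chi_o\lesssim m^{2-D}\sum_{\xi\ne0}\|\xi\|_2^{-2}.$$

The last expression is $O(\log m)$ for $D=2$ and $O(1)$ for $D=3$.

Attach a stem of length $r=\lceil m^{(3-D)/2}\rceil$ as in Lemma 2, and a spur of length $\ell=m$ at $a=1$. Together they form a straight path leaving the corner, so the grid is a subgraph of $\mathbb Z^D$. Here $N\asymp m^D$ and $\eta\asymp r$. Lemma 2 gives

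$$\phi_a=(L_H^+)_{aa}\asymp r=o(\ell),\qquad \|\phi\|_2^2\lesssim m^{4-D}+r^3\lesssim\ell^4/N .$$

Thus (8) and (9) hold for large $n$, and Lemma 1 gives $P_0\gtrsim m^{(D-1)/2}$.

For the upper bound we use (18), and we may assume that the grid has exactly $n$ vertices. If $\tau\ge1$, then $\rho_1\gtrsim1$, because $\|L\|_2\le12$. For $\tau\le1$ we use the exponential weights of Combes and Thomas (1973). Let

$$z=z^1,\qquad \theta=\sqrt\tau/4,\qquad w_i=e^{\theta\operatorname{dist}(1,i)},\qquad x_i=w_iz_i .$$

On every edge,

$$(z_i-z_j)(w_i^2z_i-w_j^2z_j)=(x_i-x_j)^2-z_iz_j(w_i-w_j)^2\ge-2\theta^2x_ix_j .$$

Multiply row $i$ of $(\tau+L)z=\tau e_1$ by $w_i^2z_i$ and sum over $i$. The degrees are at most six, so $(\tau-6\theta^2)\|x\|_2^2\le\tau z_1\le\tau$. Hence $\|x\|_2^2\le2$.

The mass of $z$ beyond distance $r_0=\theta^{-1}\log\sqrt{8n}$ from the regulator is thus at most $e^{-\theta r_0}\sqrt{2n}=\frac12$. The remaining mass lies on at most $(2r_0+1)^D$ vertices, so $\rho_1\gtrsim(\sqrt\tau/\log n)^D$. Since also $\rho_1\ge1/n$,

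$$\rho_1=\rho_1^{1-1/D}\rho_1^{1/D}\gtrsim n^{-(D-1)/D}\,\frac{\sqrt\tau}{\log n}.$$

By (13), $\rho_i/\rho_1\le1+2\sqrt\tau/\rho_1\lesssim n^{(D-1)/D}\log n$. Inserting this in (18) concludes the proof. ∎

## 6. Discussion and Conclusions

We have studied transient voltages under single-regulator distributed control, with identical converters, matched communication and bounded line resistances. For fixed gains with $\kappa\le1$, the worst peak factor has order exactly $n^{3/8}$, and a uniform load step attains it. For that step the exponents on square and cubic lattices are $1/4$ and $1/3$. Keeping the response to the uniform step bounded on all grids by lowering only the regulator gain requires $\kappa=O(n^{-3})$.

For the uniform step, the growth is caused by measuring the voltage error at a single converter. In Controller II of Andreasson et al. (2017a), every converter integrates the sum of all voltage errors, so $e_1e_1^T$ in (3) is replaced by $\mathbf 1\mathbf 1^T$. The response then stays proportional to $\mathbf 1$, and the function $W$ in the proof of Theorem 2 gives $P_0\le1$.

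Our results concern the linear model, and the constants in the lower bounds have not been optimized. The position of the regulator is part of the worst case. We do not know whether every grid has a position with a bounded value of $P_0$, nor whether the logarithm in Theorem 5 is needed.

## References

Andreasson, M., Nazari, M., Dimarogonas, D.V., Sandberg, H., Johansson, K.H., and Ghandhari, M. (2014). Distributed voltage and current control of multi-terminal high-voltage direct current transmission systems. *IFAC World Congress*. arXiv:1311.5144.

Andreasson, M., Dimarogonas, D.V., Sandberg, H., and Johansson, K.H. (2017a). Distributed controllers for multi-terminal HVDC transmission systems. *IEEE Transactions on Control of Network Systems*. arXiv:1411.1864.

Andreasson, M., Tegling, E., Sandberg, H., and Johansson, K.H. (2017b). Performance and scalability of voltage controllers in multi-terminal HVDC networks. *American Control Conference*. arXiv:1609.06248.

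Bamieh, B., Jovanović, M.R., Mitra, P., and Patterson, S. (2012). Coherence in large-scale networks: Dimension-dependent limitations of local feedback. *IEEE Transactions on Automatic Control*, 57(9).

Combes, J.M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34.

Davies, E.B. (1995). Uniformly elliptic operators with measurable coefficients. *Journal of Functional Analysis*, 132.

Gregorio, F. and Mugnolo, D. (2020). Bi-Laplacians on graphs and networks. *Journal of Evolution Equations*, 20. arXiv:1712.07370.

Liskevich, V.A. and Perelmuter, M.A. (1995). Analyticity of sub-Markovian semigroups. *Proceedings of the American Mathematical Society*, 123, 1097–1104.

Stein, E.M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.

Tucci, M., Meng, L., Guerrero, J.M., and Ferrari-Trecate, G. (2016). A consensus-based secondary control layer for stable current sharing and voltage balancing in DC microgrids. arXiv:1603.03624.
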